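# Jamming over Parallel Slow Fading Channels: The Full-CSI Equilibrium for Any Number of Blocks, and When Feedback Hurts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter and a jammer, both limited in long-term average power, compete over the outage probability of a fixed-rate link with $M$ parallel slow fading blocks. With channel state information (CSI) at all parties, Amariucai, Wei and Kannan found a mixed-strategy Nash equilibrium for $M=1$ and left $M\ge2$ open. We solve this game for every $M$ and every joint distribution of positive gains. The equilibrium is unique, it is explicit up to two scalars, and its value is a simple transform of the value under short-term constraints. We then compare it with the game without CSI feedback. For i.i.d. Rayleigh fading and every $M$, public feedback strictly increases the outage probability at high transmitter power. For i.i.d. Rayleigh fading without ambient noise, we find the exact $1/M$ term of the gain from feedback, which changes sign at outage probability $1/2$. For the same fading with ambient noise, the gain stays bounded away from zero as $M\to\infty$.

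**Keywords:** jamming, outage probability, parallel channels, mixed strategies, CSI feedback.

## I. Introduction

A fixed-rate link over a slow fading channel fails when its instantaneous mutual information drops below the rate. If powers are limited only on average, both the transmitter and a jammer profit from being unpredictable. The outage probability that can be guaranteed is then the value of a game in mixed strategies. This game was formulated for parallel slow fading channels in [1], as a sequel to the fast fading study [2].

We keep the model of [1]. A frame consists of $M$ blocks with random power gains $\mathbf h\in(0,\infty)^M$. The rate is $R>0$ and the ambient noise variance is $\sigma^2\ge0$. The transmitter and the Gaussian jammer choose power vectors $\mathbf P,\mathbf J\in[0,\infty)^M$, which give

$$I(\mathbf P,\mathbf J)=\frac1M\sum_{m=1}^M\log\Big(1+\frac{h_mP_m}{\sigma^2+J_m}\Big).$$

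When $\sigma=0$, a term is $0$ if $P_m=0$, and is $+\infty$ if $P_m>0=J_m$. We use the following notation:

- $\bar x=\frac1M\sum_m x_m$ is the average of a vector $\mathbf x$, and $\mathbf 1$ is the all-ones vector;
- $a=a(\mathbf h)$ is the solution of $\frac1M\sum_m\log(1+ah_m)=R$;
- $\Psi(u)=u/2$ for $0\le u\le1$, and $\Psi(u)=1-1/(2u)$ for $u\ge1$.

The transmitter minimizes $P_{out}=\Pr(I<R)$ subject to $\mathbf E\bar P\le\mathcal P$. The jammer maximizes it subject to $\mathbf E\bar J\le\mathcal J$. Both budgets are positive, and the players randomize independently. With feedback, which the jammer overhears, a mixed strategy is any conditional distribution of the power vector given $\mathbf h$. Without feedback, the distribution cannot depend on $\mathbf h$.

In [1], the game with feedback is split into three levels: within a frame, among frames with the same $\mathbf h$, and across different $\mathbf h$. The last level, and hence the whole game, is solved there only for $M=1$. That paper also reports that feedback helps, and expects the benefit to decrease with $M$. We know of no later solution for $M\ge2$. Wei et al. [3] study the usefulness of feedback with mutual information or a Chernoff bound as the payoff.

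Several of our tools are established. Uniform randomization under a mean constraint goes back to Bell and Cover [4] and, for jamming, to Hughes and Narayan [5]. Putting prices on the budgets to obtain all-pay contests is the standard approach to General Lotto games [6], and such contests with general costs are studied by Siegel [7]. The closest result of this kind is by Vu and Loiseau [8], who reduce a Lotto game with finitely many battlefields and affine winning thresholds to two equations. Our game has vector actions, nonlinear thresholds and an arbitrary distribution of states. Our analysis without feedback uses the dissipation of rents in contests with small noise, due to Alcalde and Dahm [9] and Ewerhart [10].

This paper makes the following contributions.

- We solve the game with feedback for every $M$ and every distribution of $\mathbf h$, with no independence, density or moment assumption (Theorem 1). The equilibrium is unique among all mixed strategies on power vectors.
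- For i.i.d. gains that can be arbitrarily small and satisfy $\mathbf Ea<\infty$, feedback strictly hurts the transmitter at high power (Theorem 2). Under Rayleigh fading this conclusion holds for every $M\ge1$.
- For i.i.d. gains with a density and mild moment bounds, and for $\sigma=0$, we find the value without feedback up to $o(1/M)$, and with it the leading term of the gain from feedback. If instead $\sigma>0$ and the gains can be arbitrarily small, the gain does not vanish as $M\to\infty$ (Theorem 3).

Section II collects what we need about short-term constraints. Section III solves the game with feedback, Section IV treats the game without it, and Section V concludes. The longer proofs are in the appendices.

## II. CSI Known to All Parties. The Game with Short-Term Power Constraints

Each channel vector has a curve $g=g_{\mathbf h}$, giving the transmitter power needed to withstand a given jamming power. For $\sigma>0$, the existence of this curve and the saddle property below are essentially Propositions 1–5 of [1]. Appendix I proves the form that we use.

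**Proposition 1.** For each $\mathbf h$ there are a continuous, strictly increasing, unbounded function $g:[0,\infty)\to[0,\infty)$ and allocations $\mathbf P_{\mathbf h}(y)$, $\mathbf J_{\mathbf h}(y)$ with averages $g(y)$ and $y$. All three are jointly continuous in $(\mathbf h,y)$, and they satisfy:

(a) If $g(y)>0$ and $\bar J\le y$, then $I(\mathbf P_{\mathbf h}(y),\mathbf J)\ge R$, with equality exactly when $\mathbf J=\mathbf J_{\mathbf h}(y)$.

(b) If $\bar P\le g(y)$ and $\mathbf P\ne\mathbf P_{\mathbf h}(y)$, then $I(\mathbf P,\mathbf J_{\mathbf h}(y))<R$.

(c) $g(y)\le a\,(y+\sigma^2)$, with equality if $\sigma=0$.

Thus, under the short-term constraints $\bar P\le p$ and $\bar J\le y$ with $p,y>0$, the game has value

$$\Omega(p,y)=\Pr\big(g_{\mathbf h}(y)>p\big).$$

We write $r=r_{\mathbf h}$ for the inverse of $g$, extended by $r(p)=0$ for $p\le g(0)$.

## III. CSI Known to All Parties. The Game with Long-Term Power Constraints: Mixed Strategies

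### A. Power allocation among frames that share a channel vector

Fix two peak levels $K,L>0$, common to all channel vectors, and consider the following strategies.

- **Transmitter, $\pi^*$.** Draw $Y$ uniformly on $[0,L]$. Send $\mathbf P_{\mathbf h}(Y)$ if $g(Y)\le K$, and otherwise stay silent.
- **Jammer, $\rho^*$.** Draw $Q$ uniformly on $[0,K]$. Send $\mathbf J_{\mathbf h}(r(Q))$ if $r(Q)\le L$, and otherwise stay silent.

Each player guesses the opponent's power uniformly, and matches the guess if its own peak level allows. Put

$$z=\min\{L,r(K)\},\qquad \kappa=\min\{K,g(L)\}.$$

Up to null events, the two conditions above are $Y\le z$ and $Q\le\kappa$. We write $P_{out,\mathbf h}$ for the outage probability given $\mathbf h$.

**Proposition 2.** Fix $\mathbf h$.

(I) Every $\mathbf J$ satisfies $P_{out,\mathbf h}(\pi^*,\mathbf J)\le1-(z-\bar J)/L$. Equality holds exactly for the vectors $\mathbf J_{\mathbf h}(y)$ with $0\le y\le z$.

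(II) Every $\mathbf P$ satisfies $P_{out,\mathbf h}(\mathbf P,\rho^*)\ge(\kappa-\bar P)/K$. Equality holds $\pi^*$-almost surely. It implies that $\mathbf P=\mathbf 0$ or $\mathbf P=\mathbf P_{\mathbf h}(x)$ with $0\le x\le z$.

*Proof.* (I) Let $y=\bar J$. By (a), the frame succeeds whenever $y<Y\le z$, which gives the bound. Equality requires $y\le z$ and outage for almost every $Y<y$. If $y>0$, letting $Y\uparrow y$ gives $I(\mathbf P_{\mathbf h}(y),\mathbf J)\le R$, so $\mathbf J=\mathbf J_{\mathbf h}(y)$ by (a). For $y=0$ this conclusion is trivial. The converse follows from (b).

(II) Let $p=\bar P$. Since $g(r(Q))\ge Q$, property (b) gives outage whenever $p<Q\le\kappa$, which is the bound. Equality requires $p\le\kappa$ and success for almost every $Q<p$. If $p>0$, letting $Q\uparrow p$ gives $I(\mathbf P,\mathbf J_{\mathbf h}(x))\ge R$ for $x=r(p)\le z$. Then $\mathbf P=\mathbf P_{\mathbf h}(x)$ by (b).

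Conversely, for $0<x\le z$, the vector $\mathbf P_{\mathbf h}(x)$ is in outage exactly when $g(x)<Q\le\kappa$, so it gives equality. Silence has positive probability under $\pi^*$ only if $g(L)>K$. In that case $\kappa=K$, and silence gives equality too. ∎

### B. Power allocation across channel vectors

It remains to choose $K$ and $L$ so that both budgets are spent:

$$\mathbf E\big[g_{\mathbf h}(Y);\ g_{\mathbf h}(Y)\le K\big]=\mathcal P,\qquad \mathbf E\big[r_{\mathbf h}(Q);\ r_{\mathbf h}(Q)\le L\big]=\mathcal J. \tag{1}$$

**Theorem 1.** Let $M\ge1$, $\sigma^2\ge0$ and $\mathcal P,\mathcal J>0$, and let $\mathbf h$ have any distribution on $(0,\infty)^M$.

(I) The system (1) has exactly one solution $(K,L)\in(0,\infty)^2$.

(II) For this solution, $(\pi^*,\rho^*)$ is a Nash equilibrium. Every Nash equilibrium coincides with it for almost every $\mathbf h$.

(III) The value of the game is

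$$V_M=\frac{\mathbf E\kappa-\mathcal P}{K}=1-\frac{\mathbf Ez-\mathcal J}{L}. \tag{2}$$

Moreover, $(K,L)$ is a saddle point, maximizing in $K$ and minimizing in $L$, of

$$\Lambda(K,L)=\frac1{KL}\int_0^K\!\!\int_0^L\Omega(p,y)\,dy\,dp-\frac{\mathcal P}K+\frac{\mathcal J}L, \tag{3}$$

and the saddle value is $V_M$.

*Proof.* Put $\lambda=1/K$ and $\mu=1/L$. The first term of (3) is

$$\Pr(g(Y)>Q)=\mathbf E\min\{1,\lambda g(Y)\}=\mathbf E\big(1-\mu r(Q)\big)^+.$$

The law of $Y$ depends only on $\mu$, and that of $Q$ only on $\lambda$. Hence $\Lambda$ is continuous, concave in $\lambda$ and convex in $\mu$.

Let $p(K,L)$ and $j(K,L)$ denote the left sides of (1). The events $g(Y)=K$ and $r(Q)=L$ are null, and the integrands are locally Lipschitz in $\lambda$ and $\mu$ with nonrandom constants. Dominated convergence gives

$$\partial_\lambda\Lambda=p(K,L)-\mathcal P,\qquad\partial_\mu\Lambda=\mathcal J-j(K,L). \tag{4}$$

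So the solutions of (1) are exactly the saddle points of $\Lambda$. Appendix II-A shows that one exists.

Take such a solution and average Proposition 2 over $\mathbf h$. All feasible strategies $\pi,\rho$ satisfy

$$P_{out}(\pi^*,\rho)\le1-\frac{\mathbf Ez-\mathcal J}L,\qquad P_{out}(\pi,\rho^*)\ge\frac{\mathbf E\kappa-\mathcal P}K. \tag{5}$$

Both are equalities at $(\pi^*,\rho^*)$. This pair is therefore an equilibrium, with value (2). By (1), $\mathbf E\min\{1,g(Y)/K\}=1-\mathbf Ez/L+\mathcal P/K$, so $\Lambda(K,L)=V_M$. Both uniqueness statements are proved in Appendix II-B. ∎

***Particular case: $M=1$.*** Here $a=(e^R-1)/h$ and $g(y)=a(y+\sigma^2)$. The mean transmitter and jammer powers given $h$ are

$$\begin{cases}(0,\ 0), & K\le a\sigma^2,\\[3pt] \Big(\dfrac{K^2-a^2\sigma^4}{2aL},\ \dfrac{(K-a\sigma^2)^2}{2aK}\Big), & a\sigma^2<K\le a(L+\sigma^2),\\[8pt] \Big(a\big(\tfrac L2+\sigma^2\big),\ \dfrac{aL^2}{2K}\Big), & K>a(L+\sigma^2).\end{cases}$$

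This recovers the allocation derived in [1, Sec. IV-C].

***Particular case: $\sigma=0$, any $M$.*** Now $g(y)=ay$, and the mean powers given $\mathbf h$ are $az^2/(2L)$ and $az^2/(2K)$. So (1) forces $K/L=\mathcal P/\mathcal J$, and the last two terms of (3) cancel. The value has the closed form

$$V_M=\mathbf E\,\Psi\big(a\mathcal J/\mathcal P\big). \tag{6}$$

**Proposition 3.** For fixed $M$, $\sigma^2\ge0$ and $\mathcal J$, and any distribution of $\mathbf h$,

$$\lim_{\mathcal P\to\infty}\mathcal P\,V_M=\tfrac12\mathcal J\,\mathbf Ea\in(0,\infty].$$

*Proof.* Noise can only increase outage, so (6) is a lower bound on $V_M$. Fatou's lemma gives the lower limit. If $\mathbf Ea<\infty$, let the transmitter always send $\mathbf P_{\mathbf h}(Y)$, with $Y$ uniform on $[0,L]$ and $L=2(\mathcal P/\mathbf Ea-\sigma^2)$. This is feasible by (c), and its outage probability is at most $\mathcal J/L$ by (a). ∎

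## IV. CSI Known to the Receiver Only. The Game with Long-Term Power Constraints: Mixed Strategies

From now on the gains are i.i.d. copies of a variable $h$. We say that there are *deep fades* if $\Pr(h<\delta)>0$ for every $\delta>0$. Rayleigh fading means that $h$ is exponential.

Let $V_M^0$ denote either the upper or the lower value of the game without feedback. We bound it by exhibiting strategies, so every statement holds for both. In each bound the opponent may split its power among the blocks in any way. The gain from feedback is $V_M^0-V_M$.

***Particular case: $M=1$, Rayleigh fading.*** Normalize $\mathbf Eh=1$, and put $b=(e^R-1)(\mathcal J+\sigma^2)$ and $s=b/\mathcal P$. The success probability $\exp(-(e^R-1)(J+\sigma^2)/P)$ is convex and decreasing in $J$. So the constant power $\mathcal J$ is always a best response for the jammer.

The least concave majorant of $e^{-b/P}$ equals $P/(eb)$ on $[0,b]$ and $e^{-b/P}$ beyond. So a best response to this jammer uses the level $\max\{\mathcal P,b\}$ with probability $\min\{1,\mathcal P/b\}$ and is otherwise silent. This gives

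$$V_1^0=1-e^{-s}\quad(s\le1),\qquad V_1^0=1-\frac1{es}\quad(s\ge1). \tag{7}$$

The first expression appears in [1, Sec. V] for all $s$. It needs the restriction $s\le1$, because $1-e^{-b/P}$ is not convex near $P=0$.

### A. High transmitter power

**Theorem 2.** Fix $M$, $\sigma^2\ge0$ and $\mathcal J>0$. If the gains are i.i.d. with deep fades and $\mathbf Ea<\infty$, then

$$\limsup_{\mathcal P\to\infty}V_M^0/V_M<1.$$

Under Rayleigh fading this holds for every $M\ge2$, and for $M=1$ the ratio tends to $0$.

*Proof.* The general statement is proved in Appendix III-B. The definition of $a$ and Jensen's inequality give

$$\frac{e^R-1}{\bar h}\le a\le e^R\prod_m h_m^{-1/M}. \tag{8}$$

Under Rayleigh fading, (8) shows that $\mathbf Ea<\infty$ for $M\ge2$. For $M=1$ we have $\mathbf Ea=\infty$, so $\mathcal PV_1\to\infty$ by Proposition 3, while $\mathcal PV_1^0$ is bounded by (7). ∎

### B. Many blocks

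We now assume:

**(H)** The gains are i.i.d., $h$ has a density, and $\mathbf E[h^2+h^{-\delta}]<\infty$ for some $\delta>0$.

Rayleigh, Rician, Nakagami and lognormal fading satisfy (H) and have deep fades. Define $a_\infty$ and $v$ by

$$\mathbf E\log(1+a_\infty h)=R,\qquad v=\frac{\operatorname{Var}\log(1+a_\infty h)}{\big(\mathbf E[a_\infty h/(1+a_\infty h)]\big)^2}.$$

**Theorem 3.** Assume (H), fix $\mathcal P,\mathcal J>0$, and let $M\to\infty$.

(I) If $\sigma=0$, then

$$V_M^0=\Psi\big(e^{\mathbf E\log a}\,\mathcal J/\mathcal P\big)+o(1/M). \tag{9}$$

With $u=a_\infty\mathcal J/\mathcal P$, both values tend to $\Psi(u)$, and

$$V_M^0-V_M=\frac{v}{4M}\,\operatorname{sgn}(u-1)\,\min\{u,1/u\}+o(1/M), \tag{10}$$

where $\operatorname{sgn}0=0$.

(II) If $\sigma>0$ and there are deep fades, then $\liminf_{M\to\infty}(V_M^0-V_M)>0$.

The proof is in Appendices III-C and III-D.

Comparing (6) with (9) explains the sign in (10). Feedback averages the payoff over $a$, whereas its absence replaces $a$ by its geometric mean. The function $\Psi(e^x)$ is convex where it is below $1/2$ and concave where it is above. So, for large $M$ and no noise, feedback favours the weaker player.

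Theorems 2 and 3 also answer the expectation stated in [1]. Under Rayleigh fading with $\sigma>0$ and sufficiently large $\mathcal P$, the gain is negative at $M=1$ and positive for all large $M$. It is therefore not decreasing in $M$. Its eventual size may still be small, as observed numerically in [2].

### C. Numerical results

For $M=1$, $\sigma=0$ and unit-mean Rayleigh fading, (6) becomes

$$V_1=1-e^{-s}-\frac{1-(1+s)e^{-s}}{2s}+\frac s2\int_s^\infty\frac{e^{-x}}x\,dx .$$

The table compares this with (7). The reversal occurs already at moderate power.

| $s$ | 2 | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| With feedback, $V_1$ | 0.765 | 0.610 | 0.443 | 0.163 | 0.028 |
| Without feedback, $V_1^0$ | 0.816 | 0.632 | 0.393 | 0.095 | 0.010 |

## V. Conclusions

With full CSI and long-term constraints, the jamming game has exactly one equilibrium, for any number of blocks and any distribution of positive gains. Given the short-term solution, all levels of power control are fixed by two peak powers.

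Public feedback does not always benefit the transmitter. Under i.i.d. Rayleigh fading it hurts at high power for each fixed $M$. With ambient noise and fixed powers, it helps for all large $M$. For the game without feedback and $M\ge2$, we have obtained bounds and asymptotics only, and an exact equilibrium remains open.

## Appendix I. Short-Term Power Constraints: Proof of Proposition 1

Let $\sigma>0$. The function $I$ is continuous, strictly concave in $\mathbf P$ and convex in $\mathbf J$. It therefore has a saddle point on $\{\bar P\le p\}\times\{\bar J\le y\}$, with a value $C(p,y)$ that is continuous in $(\mathbf h,p,y)$.

Scaling $\mathbf P$ shows that $C$ increases strictly from $0$ to $\infty$ with $p$. Adding a constant to all entries of $\mathbf J$ shows that, for $p>0$, it decreases strictly to $0$ with $y$. So $C(g(y),y)=R$ defines a function $g$ with the stated properties. Let $(\mathbf P_{\mathbf h}(y),\mathbf J_{\mathbf h}(y))$ be a saddle point for $p=g(y)$.

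The transmitter's best response is unique by strict concavity. The jammer's best response to $\mathbf P\ne\mathbf 0$ vanishes on the blocks where $P_m=0$, and $I$ is strictly convex in the other coordinates, so it too is unique. This proves (a) and (b). It also shows that the saddle point is unique, and hence continuous in the parameters.

For $\sigma=0$, let $\mathbf w$ be proportional to $(h_m/(1+ah_m))_m$, with $\bar w=1$. Put $\mathbf J_{\mathbf h}(y)=y\mathbf w$ and $\mathbf P_{\mathbf h}(y)=ay\mathbf w$. For $y>0$ this pair gives $I=R$, and neither $\partial I/\partial P_m$ nor $\partial I/\partial J_m$ depends on $m$. Strict concavity and convexity give (a) and (b). For $y=0$ both are vacuous.

Finally, for $\sigma>0$, apply the noiseless case to $\mathbf J+\sigma^2\mathbf 1$. It shows that $a(y+\sigma^2)\mathbf w$ succeeds against every $\mathbf J$ with $\bar J\le y$, which proves (c). ∎

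## Appendix II. Long-Term Power Constraints with Feedback: Completion of Theorem 1

### A. Existence of a solution of (1)

For small $\delta>0$, the continuous concave–convex function $\Lambda$ has a saddle point $(\lambda,\mu)$ on $[\delta,1/\mathcal P]\times[\delta,1/\mathcal J]$. Since $p(K,L)<K$ and $j(K,L)<L$, (4) excludes $\lambda=1/\mathcal P$ and $\mu=1/\mathcal J$. Hence $p\le\mathcal P$, with equality unless $\lambda=\delta$. Likewise $j\le\mathcal J$, with equality unless $\mu=\delta$.

Let $\delta\to0$ along a sequence on which $K$ and $L$ converge in $(0,\infty]$. We exclude infinite limits.

- If only $K\to\infty$, then eventually $j=\mathcal J$. But $j\le L\,\mathbf E\min\{1,g(L)/K\}\to0$.
- If only $L\to\infty$, then eventually $p=\mathcal P$. But $p\le K\,\mathbf E\min\{1,r(K)/L\}\to0$.
- Suppose both tend to infinity, and fix $\mathbf h$. If $g(L)\le K$, the transmitter's mean power given $\mathbf h$ is at least $g(L/2)/2$. Otherwise the jammer's is at least $r(K/2)/2$. Both bounds tend to infinity, so Fatou's lemma contradicts $p+j\le\mathcal P+\mathcal J$.

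Both limits are therefore finite, and (1) holds for small $\delta$ in the sequence.

### B. Uniqueness

Fix a solution of (1), and let $(\pi,\rho)$ be any equilibrium. Since the game is zero-sum, $(\pi,\rho^*)$ and $(\pi^*,\rho)$ are equilibria as well. So both relations in (5) are equalities. Consequently $\pi$ and $\rho$ spend their whole budgets and, almost surely, use only vectors that give equality in Proposition 2.

*The transmitter.* Let $F_{\mathbf h}(y)$ be the conditional probability that $\pi$ sends a nonzero vector $\mathbf P_{\mathbf h}(x)$ with $x\ge y$. This is its success probability against $\mathbf J_{\mathbf h}(y)$. The function $F_{\mathbf h}$ is nonincreasing and left-continuous, and vanishes for $y>z$.

The jammer's optimal payoff against $\pi$ is concave and nondecreasing in its budget. Let $\mu'\ge0$ be a supergradient at $\mathcal J$. Then $\rho^*$ maximizes $P_{out}-\mu'\mathbf E\bar J$ over all strategies of finite mean power.

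It follows that, almost surely, the level chosen by $\rho^*$ minimizes $F_{\mathbf h}(y)+\mu'y$ over $y\ge0$. Indeed, by monotonicity the infimum can be taken over rational $y$. If it were missed with positive probability, switching to one fixed rational level on a set of positive probability would improve on $\rho^*$.

Call the minimum $c_{\mathbf h}$. Letting $y\downarrow z$ gives $c_{\mathbf h}\le\mu'z$. The level chosen by $\rho^*$ has support $[0,z]$, so the minimizers are dense there. Since $F_{\mathbf h}\ge0$, we get $c_{\mathbf h}=\mu'z$. Monotonicity and left-continuity now give

$$F_{\mathbf h}(y)=\mu'(z-y),\qquad 0<y\le z.$$

The formula also holds at $y=0$. For $\sigma>0$ this is because $\rho^*$ has an atom at $0$. For $\sigma=0$ it is because $\mathbf P_{\mathbf h}(0)=\mathbf 0$, so that $F_{\mathbf h}(0)=F_{\mathbf h}(0+)$.

Thus the non-silent part of $\pi$ is $\mu'L$ times that of $\pi^*$. Both spend $\mathcal P>0$, so $\mu'L=1$ and $\pi=\pi^*$.

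*The jammer.* Let $\tilde F_{\mathbf h}(x)$ be the conditional probability that $\rho$ sends $\mathbf J_{\mathbf h}(y)$ with $y>x$. For $x>0$ this is the outage probability of $\mathbf P_{\mathbf h}(x)$. The function $\tilde F_{\mathbf h}$ is nonincreasing and right-continuous, and vanishes at $z$. If $z=0$, both $\rho$ and $\rho^*$ are silent.

As above, there is $\lambda'\ge0$ such that $\pi^*$ minimizes $P_{out}+\lambda'\mathbf E\bar P$ against $\rho$. Apply the same switching argument, on sets where the new power is bounded. For almost every $\mathbf h$ with $z>0$, it shows that a dense subset of $(0,z)$ minimizes $\tilde F_{\mathbf h}(x)+\lambda'g(x)$ over $x>0$. The minimum must be $\lambda'g(z)$, and therefore

$$\tilde F_{\mathbf h}(x)=\lambda'\big(g(z)-g(x)\big),\qquad0\le x\le z.$$

For $\rho^*$ this formula holds with $1/K$ in place of $\lambda'$. Equal expenditure forces $\lambda'=1/K$, so $\rho=\rho^*$.

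Finally, $z>0$ with positive probability, because $\mathcal P>0$. On that event, $L$ and $K$ can be read from the two displayed formulas. So (1) has only one solution. ∎

## Appendix III. Long-Term Power Constraints without Feedback

### A. Two thresholds

For a vector $\mathbf n$ with positive entries, define the random variables $A(\mathbf n)$ and $B(\mathbf n)$ by

$$\frac1M\sum_m\log\Big(1+\frac{h_mA}{n_m}\Big)=R=\frac1M\sum_m\log\Big(1+\frac{h_mn_m}{B}\Big).$$

The allocation $x\mathbf 1$ is in outage against total noise $\mathbf n$ exactly when $x<A(\mathbf n)$. The allocation $\mathbf n$ succeeds against total noise $x\mathbf 1$ exactly when $x\le B(\mathbf n)$. Our bounds extend to opposing vectors with zero entries: raise the entries slightly, which only helps the opponent, and pass to the limit.

Let $(\Gamma,\nu)$ stand for $(A,1)$ or $(B,-1)$. The function $\Gamma$ is increasing and homogeneous of degree one, with $\Gamma(\mathbf 1)=a^\nu$. The set $\{\Gamma\ge1\}$ is convex, because $\log(1+h/n)$ is convex and $\log(1+hn)$ is concave in $n$. Hence $\Gamma$ is concave. Monotonicity, and averaging over permutations of $\mathbf n$, give

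$$\Gamma(\mathbf n)\le M\bar n\,a^\nu,\qquad\mathbf E\chi(\Gamma(\mathbf n))\le\mathbf E\chi(\bar n\,a^\nu) \tag{11}$$

for every nonnegative, concave, nondecreasing $\chi$.

### B. Proof of Theorem 2

Let $\beta(x)=(\min\{x-\frac12,1-x\})^+$. Choose $n_0>0$ with $M\,\mathbf E[a;\,Mn_0a>\frac12]\le\mathbf Ea/16$. Deep fades make $a$ unbounded, so $\delta=\min\{1,\mathbf E(n_0a-1)^+\}$ is positive.

Let $X$ be independent of $\mathbf h$, with distribution function $\min\{x,1\}+\delta\beta(x)$ on $[0,\infty)$. Then $\mathbf EX=\frac12(1-\delta/8)$. We claim that

$$\Pr(X\le A(\mathbf n))\le c\,\bar n\quad\text{for all }\mathbf n,\qquad c=(1+\delta/16)\,\mathbf Ea. \tag{12}$$

For $\bar n\le n_0$, this follows from (11), the choice of $n_0$, and $\beta(x)\le x\,1\{x>\frac12\}$. For $\bar n>n_0$, (11) bounds the probability by

$$\mathbf E\min\{\bar na,1\}+\delta=\bar n\,\mathbf Ea-\mathbf E(\bar na-1)^++\delta\le\bar n\,\mathbf Ea.$$

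Fix $\eta>0$. Let the transmitter send $k(X+\eta)\mathbf 1$, where $k=\mathcal P/(\mathbf EX+\eta)$. If $\bar J\ge\sigma^2/\eta$, then (12) bounds the outage probability by $c(1+\eta)\bar J/k$. Otherwise (11) bounds it by $\Pr(Ma\sigma^2(1+1/\eta)>k\eta)$, which is $o(1/k)$ because $\mathbf Ea<\infty$. Hence

$$\limsup_{\mathcal P\to\infty}\mathcal PV_M^0\le c(1+\eta)(\mathbf EX+\eta)\mathcal J.$$

Since $c\,\mathbf EX<\frac12\mathbf Ea$, the right side is less than $\frac12\mathcal J\mathbf Ea$ for small $\eta$. Proposition 3 completes the proof. ∎

### C. Three lemmas for Theorem 3

We take an optimal strategy from a scalar contest with lognormal noise, and show that it loses only $o(1/M)$ against arbitrary vector allocations. Below, $Z$ and $Z'$ are standard normal variables, independent of each other and of everything else, with distribution function $\Phi$ and density $\varphi$.

The first lemma contains a case of the rent dissipation property of [9], [10]. We prove it because we need the additional bounds (i) and (ii).

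**Lemma 1.** For $0<\tau\le\frac12$ there is a random variable $X>0$ with $\mathbf EX=\frac12$ such that $G(y):=\Pr(X\le ye^{\tau Z})\le y$ for all $y>0$. Moreover:

(i) $\Pr(X\le y)\le(1+o(1))\,y$ as $\tau\to0$, uniformly in $y$.

(ii) $\Pr(|\log(X/y)|\le\eta)\le C\eta y$ for $\tau\le\eta\le1$, with an absolute constant $C$.

*Proof.* For $0<\delta<1$, consider the zero-sum game on $[\delta,2]$ in which $y$ earns $\Phi(\tau^{-1}\log(y/x))-\frac12+x-y$ against $x$. The kernel is continuous and antisymmetric, so the value is $0$ and an optimal mixed strategy $X$ exists. It satisfies

$$G(y)-y\le c_0:=\tfrac12-\mathbf EX\quad\text{on }[\delta,2].$$

Equality holds on the support of $X$, because $\mathbf EG(X)=\frac12$. Taking $y=\delta$ gives $c_0\ge-\delta$, so the inequality also holds for $y>2$.

At the smallest support point $x_0$ we thus have $G'(x_0)\le1$. Since $\varphi\ge\Phi/2$ on $(-\infty,0]$, we also have $x_0G'(x_0)\ge G(x_0)$. Hence $c_0=G(x_0)-x_0\le0$.

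Take a weak limit as $\delta\to0$. It satisfies $\mathbf EX=\frac12$ and $G(y)\le y$ for all $y>0$, which rules out an atom at $0$. Since $\mathbf EG(X)=\mathbf EX$, we have $G(y)=y$ at every positive support point.

Part (i) follows from $\Pr(X\le y)\,\Phi(\tau^{-1/2})\le G(ye^{\sqrt\tau})\le ye^{\sqrt\tau}$. For (ii), let $x_1$ be the smallest support point in $[ye^{-\eta},ye^\eta]$; if there is none, the claim is trivial. Then

$$\big(\Phi(1)-\tfrac12\big)\Pr(|\log(X/y)|\le\eta)\le G(ye^{2\eta})-G(x_1)\le y(e^{2\eta}-e^{-\eta}).\qquad∎$$

Now assume (H). Call a quantity *negligible* if it is $O(M^{-k})$ for every $k$. For large $M$ we have $(\mathbf Eh^{-2/M})^M\le(\mathbf Eh^{-\delta})^{2/\delta}$, with $\delta$ as in (H). So (8) and (11) give

$$\mathbf Ea^2+\mathbf Ea^{-2}=O(1),\qquad\mathbf E\,\Gamma(\mathbf n)^2=O(M^2)\ \text{ if }\bar n=1. \tag{13}$$

Take a sequence $M\to\infty$ and positive vectors $\mathbf n=\mathbf n^{(M)}$ with $\bar n=1$. Put $T=\log\Gamma(\mathbf n)$, $\theta_*=\nu\log a_\infty$, and

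$$S(\theta)=\nu\sum_m\Big[\log\big(1+h_m(e^\theta/n_m)^\nu\big)-R\Big],\qquad d_M=\frac{\mathbf ES(\theta_*)}M.$$

The function $S$ is increasing and $M$-Lipschitz, and $\{T\le\theta\}=\{S(\theta)\ge0\}$. The function $f(n)=\nu[\mathbf E\log(1+a_\infty hn^{-\nu})-R]$ is strictly convex with $f(1)=0$, so

$$d_M=\frac1M\sum_m\big[f(n_m)-f'(1)(n_m-1)\big]\ge0. \tag{14}$$

**Lemma 2.** (I) If $d_M\ge c>0$, then $\mathbf Ee^T\le e^{\theta_*-c/2}+o(1)$.

(II) Suppose $d_M\to0$. Then there are numbers $\theta_0\to\theta_*$ and $\epsilon\sim\sqrt{v/M}$, and odd polynomials $q$ of degree at most three with bounded coefficients, such that

$$\mathbf EH(T)=\mathbf E\big[H(\theta_0+\epsilon Z)(1+\epsilon q(Z))\big]+o(1/M). \tag{15}$$

Here $H=H_M$ is any sequence of nondecreasing functions with $0\le H(\theta)\le Ce^\theta$ and $H(\theta_0+\eta)-H(\theta_0-\eta)\to0$, where $\eta=\epsilon M^{1/10}$.

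If $\mathbf n=\mathbf 1$, then $\theta_0=\theta_*$, $\epsilon^2=v/M$, and $H(\theta)=\theta$ is also allowed.

*Proof.* Up to a sign and a constant, each summand of $S$ is $\log(1+e^{x+\log h})$ with $x=\nu(\theta-\log n_m)$. After centering, it is bounded in absolute value by $|\log h|+\mathbf E|\log h|$, which has moments of all orders. Its $x$-derivatives of each order are bounded. So its central moments and the derivative of its mean are smooth functions of $x$, bounded together with their derivatives.

The moment of order $2k$ of a sum of $M$ independent centered variables with bounded moments is $O(M^k)$. By Markov's inequality,

$$\Pr\big(|S(\theta)-\mathbf ES(\theta)|\ge c'M^{3/5}\big)\ \text{ is negligible} \tag{16}$$

for each $c'>0$, uniformly in $\theta$ and $\mathbf n$.

(I) We have $\mathbf ES(\theta_*-c/2)\ge cM/2$. So $T\le\theta_*-c/2$ outside an event of negligible probability. On that event, use (13) and the Cauchy–Schwarz inequality.

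(II) By (14) and strict convexity, the empirical distribution of the $n_m$ converges to the point mass at $1$. So $\mathbf ES'(\theta)/M$ and $\operatorname{Var}S(\theta)/M$ converge, locally uniformly, to their positive values for $\mathbf n=\mathbf 1$. Hence $\mathbf ES$ has a zero $\theta_0\to\theta_*$, and

$$\epsilon:=\frac{\sqrt{\operatorname{Var}S(\theta_0)}}{\mathbf ES'(\theta_0)}\sim\sqrt{v/M}.$$

By (16), $\Pr(|T-\theta_0|>\eta)$ is negligible.

We next derive an Edgeworth expansion, uniformly for $|\theta-\theta_*|\le1$. Let $F$ be the distribution function of the standardized sum $S(\theta)$, let $\hat F$ be its characteristic function, and let $\gamma=O(M^{-1/2})$ be its third cumulant. Taylor expansion of the logarithm, with bounded fourth moments, gives a constant $c_1>0$ such that

$$\hat F(t)=e^{-t^2/2}\big(1+\gamma(it)^3/6\big)+O\big(M^{-1}(t^4+t^6)e^{-t^2/4}\big),\qquad|t|\le c_1\sqrt M.$$

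At least half of the summands have $x$ in a fixed compact interval. Their densities lie in a compact subset of $L^1$, because translation of the density of $\log h$ is continuous in $L^1$. By the Riemann–Lebesgue lemma, the moduli of their characteristic functions are uniformly bounded away from $1$ outside any neighbourhood of $0$. Thus $|\hat F(t)|$ is exponentially small in $M$ for $|t|>c_1\sqrt M$.

Put $F_1(x)=\Phi(x)-\gamma(x^2-1)\varphi(x)/6$, whose Fourier–Stieltjes transform $\hat F_1$ is the main term above. Esseen's smoothing inequality [11, Sec. XVI.3] gives

$$\sup|F-F_1|\le\frac1\pi\int_{-M}^M\frac{|\hat F(t)-\hat F_1(t)|}{|t|}\,dt+\frac{24\sup|F_1'|}{\pi M}=O(1/M).$$

With $\zeta=\mathbf ES(\theta)/\sqrt{\operatorname{Var}S(\theta)}$, it follows that

$$\Pr(T\le\theta)=\Phi(\zeta)+\frac\gamma6(\zeta^2-1)\varphi(\zeta)+O(1/M).$$

Now take $\theta=\theta_0+\epsilon x$ with $|x|\le M^{1/10}$. Taylor's formula gives $\zeta=x+\epsilon b_1x^2+O(\epsilon^2|x|^3)$ and $\gamma=\epsilon b_2+O(\epsilon^2|x|)$, with bounded $b_1,b_2$. Since $\epsilon|x|^3\to0$ on this range, the Gaussian factors absorb the polynomial remainders, and

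$$\Pr(T\le\theta_0+\epsilon x)=\Phi(x)+\epsilon\Big(b_1x^2+\frac{b_2}6(x^2-1)\Big)\varphi(x)+O(1/M).$$

The main term equals $\int_{-\infty}^x(1+\epsilon q)\varphi$ for a polynomial $q$ of the required form.

Finally, make $H$ constant to the left of $\theta_0-\eta$ and to the right of $\theta_0+\eta$. By (13), the tail bound and Cauchy–Schwarz, this changes both expectations in (15) negligibly. Integration by parts then bounds their difference by $O(1/M)\,[H(\theta_0+\eta)-H(\theta_0-\eta)]=o(1/M)$. For $\mathbf n=\mathbf 1$ the same argument covers $H(\theta)=\theta$, since $\mathbf ET^2=O(1)$ by (13). ∎

Write $\ell_M=\mathbf E\log a$. Applying (15) with $\mathbf n=\mathbf 1$ to $H(\theta)=\theta$ and to $H(\theta)=e^\theta$ gives

$$\nu\ell_M=\theta_*+\epsilon^2\,\mathbf E[Zq(Z)]+o(1/M),\qquad\mathbf Ea^\nu=\exp\Big(\nu\ell_M+\frac v{2M}+o(1/M)\Big). \tag{17}$$

**Lemma 3.** Fix $\omega\in(0,1)$. Let $X$ be given by Lemma 1 with $\tau^2=(1-\omega)v/M$, independently of $\mathbf h$. Then, for all sufficiently large $M$ and all positive vectors $\mathbf n$,

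$$\Pr(X\le\Gamma(\mathbf n))\le\bar n\,\exp(\nu\ell_M+\omega v/M).$$

*Proof.* Suppose not. By homogeneity, there are a sequence $M\to\infty$, vectors with $\bar n=1$ and numbers $y=y_M>0$ such that

$$\mathbf EH(T)>\exp(\nu\ell_M+\omega v/M),\qquad H(\theta)=\frac{\Pr(X\le ye^\theta)}y. \tag{18}$$

The right side of the inequality tends to $e^{\theta_*}$. By Lemma 1(i), $H(\theta)\le(1+o(1))e^\theta$. So Lemma 2(I) excludes every subsequence on which $d_M$ is bounded away from zero, and $d_M\to0$. By Lemma 1(ii), $H$ is admissible in (15).

Put $\tau'=\sqrt{\epsilon^2-\tau^2}\sim\sqrt{\omega v/M}$. Write $q(x)=q_1x+q_3(x^3-3x)$, and define

$$\tilde q(x)=q_1(\epsilon/\tau')\,x+q_3(\epsilon/\tau')^3(x^3-3x),$$

which again has bounded coefficients. Then

$$\mathbf E\big[H(\theta_0+\epsilon Z)(1+\epsilon q(Z))\big]=\mathbf E\big[H(\theta_0+\tau Z+\tau'Z')(1+\epsilon\tilde q(Z'))\big]. \tag{19}$$

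Indeed, both sides integrate $H(\theta_0+\cdot)$ against the signed measure with Fourier transform $e^{-\epsilon^2t^2/2}\big[1+\epsilon q_1(i\epsilon t)+\epsilon q_3(i\epsilon t)^3\big]$.

On the right of (19), average over $Z$ first. This replaces $H$ by $G(ye^{\theta_0+\tau'Z'})/y$, which lies in $[0,e^{\theta_0+\tau'Z'}]$. The weight $1+\epsilon\tilde q(Z')$ can be negative only when $|Z'|$ exceeds a constant times $M^{1/6}$, and this region contributes negligibly. Therefore

$$\mathbf EH(T)\le D+o(1/M),\qquad D=\mathbf E\big[e^{\theta_0+\tau'Z'}(1+\epsilon\tilde q(Z'))\big].$$

Applying (15) and (19) to the function $e^\theta$ gives $\mathbf E\Gamma(\mathbf n)=e^{\tau^2/2}D+o(1/M)$. By (11) and (17),

$$\mathbf EH(T)\le e^{-\tau^2/2}\,\mathbf Ea^\nu+o(1/M)=\exp\Big(\nu\ell_M+\frac{\omega v}{2M}\Big)+o(1/M).$$

This contradicts (18). ∎

### D. Proof of Theorem 3

(I) Let $t=\mathcal J/\mathcal P$. We use the identities

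$$\min_{0<\alpha\le1}\big(1-\alpha+\alpha^2x/2\big)=\Psi(x)=1-\Psi(1/x),\qquad x>0.$$

Take $X$ from Lemma 3. Let the transmitter send $(2\mathcal PX/\alpha)\mathbf 1$ with probability $\alpha$, and otherwise stay silent. By Lemma 3 for $A$, its outage probability against any feasible jammer is at most $1-\alpha+\frac12\alpha^2te^{\ell_M+\omega v/M}$.

Likewise, let the jammer send $(2\mathcal JX/\alpha)\mathbf 1$ with probability $\alpha$. By Lemma 3 for $B$, any feasible transmitter succeeds with probability at most $1-\alpha+\frac12\alpha^2t^{-1}e^{-\ell_M+\omega v/M}$.

Optimizing $\alpha$ in each case gives, for large $M$,

$$\Psi\big(te^{\ell_M-\omega v/M}\big)\le V_M^0\le\Psi\big(te^{\ell_M+\omega v/M}\big).$$

Since $\omega$ is arbitrary, (9) follows.

The function $\psi(x)=\Psi(e^x)$ has a Lipschitz derivative, and $\psi''(x)=-\frac12\operatorname{sgn}(x)e^{-|x|}$ for $x\ne0$. Apply (15) with $\Gamma=A$, $\mathbf n=\mathbf 1$ and $H(\theta)=\Psi(te^\theta)$. Expanding about $x_0=\log u$, and using (6) and (17), we get

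$$V_M=\psi(\log t+\ell_M)+\frac v{4M}\big(\psi''(x_0+)+\psi''(x_0-)\big)+o(1/M).$$

Subtracting this from (9) gives (10).

(II) Consider the one-block game with the constant gain $(e^R-1)/a_\infty$, whose curve is $a_\infty(y+\sigma^2)$. Let $V_*$, $K$, $L$, $z$ and $\kappa$ be its value and parameters from Theorem 1.

*Without feedback,* let the jammer use its equilibrium power from that game on every block. An allocation $\mathbf P$ succeeds exactly when the scalar power $a_\infty B(\mathbf P)$ succeeds in the one-block game. By Proposition 2(II), (11) and (17),

$$V_M^0\ge\frac{\kappa-a_\infty\mathbf E[1/a]\,\mathcal P}{K}\longrightarrow V_*.$$

*With feedback,* we first show that, for some constant $d>0$ and with probability tending to one,

$$g_{\mathbf h}(y)\le e^{-d}a\,(y+\sigma^2)\quad\text{for all }0\le y\le2L. \tag{20}$$

With $\mathbf w$ as in Appendix I, put $\mathbf N^*=(y+\sigma^2)\mathbf w$, $\mathbf P=a\mathbf N^*$ and $f_m(N)=\log(1+h_mP_m/N)$. The derivatives $f_m'(N_m^*)$ are equal and negative. So for $\mathbf N=\mathbf J+\sigma^2\mathbf 1$ with $\bar J\le y$,

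$$I(\mathbf P,\mathbf J)-R\ge\frac1M\sum_m\big[f_m(N_m)-f_m(N_m^*)-f_m'(N_m^*)(N_m-N_m^*)\big].$$

Every term is nonnegative by convexity. If $N_m^*\le\sigma^2/2$, the term is at least its value at $N_m=2N_m^*$, namely

$$\log\frac{1+ah_m/2}{1+ah_m}+\frac{ah_m}{1+ah_m}>0.$$

By the law of large numbers, $a\to a_\infty$ in probability, and there is a constant $C$ such that $w_m\le Ch_m$ for all $m$ with probability tending to one. By deep fades, some compact interval in $(0,\infty)$ has positive probability and satisfies $(2L+\sigma^2)Ch\le\sigma^2/2$ throughout.

The fraction of gains in this interval tends to a positive constant. Hence, with probability tending to one, $I\ge R+d$ for a constant $d>0$, uniformly in $y\le2L$ and $\bar J\le y$. Multiplying $\mathbf P$ by $e^{-d}$ lowers $I$ by at most $d$, which proves (20).

Choose $1<\xi<\min\{2,e^d\}$. Let the transmitter draw $Y$ uniformly on $[0,\xi L]$, send $\mathbf P_{\mathbf h}(Y)$ if $Y\le\xi z$, and otherwise stay silent. By (20), its mean power is at most $\xi e^{-d}\mathcal P+o(1)$. Here the event on which (20) fails contributes $o(1)$, by Proposition 1(c) and (13). So the strategy is feasible for large $M$, and Proposition 1(a) gives

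$$V_M\le1-\frac zL+\frac{\mathcal J}{\xi L}=V_*-\Big(1-\frac1\xi\Big)\frac{\mathcal J}L.$$

Together with the lower bound on $V_M^0$, this proves (II). ∎

## References

[1] G. T. Amariucai, S. Wei and R. Kannan, "Jamming in fixed-rate wireless systems with power constraints – Part II: Parallel slow fading channels," arXiv:0808.3418, 2008.

[2] G. T. Amariucai and S. Wei, "Jamming in fixed-rate wireless systems with power constraints – Part I: Fast fading channels," arXiv:0808.3431, 2008.

[3] S. Wei, R. Kannan, V. Chakravarthy and M. Rangaswamy, "CSI usage over parallel fading channels under jamming attacks: A game theory study," *IEEE Trans. Commun.*, vol. 60, 2012.

[4] R. M. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Math. Oper. Res.*, vol. 5, 1980.

[5] B. Hughes and P. Narayan, "Gaussian arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

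[6] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, 2021.

[7] R. Siegel, "All-pay contests," *Econometrica*, vol. 77, 2009.

[8] D. Q. Vu and P. Loiseau, "Colonel Blotto games with favoritism: Competitions with pre-allocations and asymmetric effectiveness," arXiv:2106.00617, 2021.

[9] J. Alcalde and M. Dahm, "Rent seeking and rent dissipation: A neutrality result," *J. Public Econ.*, vol. 94, 2010.

[10] C. Ewerhart, "Contests with small noise and the robustness of the all-pay auction," *Games Econ. Behav.*, vol. 105, pp. 195–211, 2017.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
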